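# THE SPEED LIMIT OF LONG DATA-REUSING ADAPTIVE FILTERS WITH TIME-INVARIANT LINEAR GAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much the reuse of the last $q$ data can accelerate an adaptive filter. We consider a tapped delay line of length $M\to\infty$, driven by a linear process with positive spectrum, and take the worst case over the spectrum of a random unknown system. Let $\gamma_q$ be the largest partial correlation between the past and the future of the input, given $q-1$ samples between them. Among stable time-invariant linear algorithms, the least number of samples that reduces the noise-free mean-square deviation by a fixed factor has order $M/(1-\gamma_q^2)$, with constants depending only on that factor. A delayed LMS algorithm with an error filter designed from the input spectrum attains this order. When nonlinear and time-varying algorithms are also allowed, the best initial rate of convergence is exactly $1-\gamma_q^2$ per $M$ samples. No independence assumption on the regressors is used.

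***Index Terms*—** Adaptive filters, data-reusing algorithms, convergence speed, energy conservation, canonical correlation

## 1. INTRODUCTION

The hyperslab-based adaptive projected subgradient method (H-APSM) [1–3] and the affine projection algorithm (APA) [4] move their estimates within the span of the last $q$ regressors. The purpose is faster convergence for colored inputs, and weights and extrapolation rules have been designed to this end [3, 5]. Wee, Yamagishi, and Yamada [1] placed the H-APSM among the data-reusing algorithms of [6, 7], approximated its steady-state error, and concluded that its weights do not affect its speed in the mean.

Such analyses treat given algorithms and rely on independence assumptions. The APA is known to decorrelate autoregressive inputs of order below $q$ [8, 9], and lower bounds in terms of the mixing time are available for regression with Markov data [10]. We know of no result that says how fast the best algorithm with window $q$ can be on a given delay-line input.

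We show that, for long filters and inputs with positive spectrum, the answer is governed by the number $s_q=1-\gamma_q^2$. For stable time-invariant linear algorithms, the optimal worst-case convergence time has order $M/s_q$ (Theorem 1). This class contains the APA and the H-APSM with hyperplanes and any fixed weights, for step-sizes below two. For arbitrary algorithms, including hyperslabs, extrapolation and adaptive weights, the optimal initial rate is exactly $s_q$ (Theorem 2).

Three consequences follow within the linear class. No window length improves the worst-case dependence on the eigenvalue spread $\kappa$ (Theorem 3). The APA maximizes the geometric mean of the rates over frequency (Theorem 4). Nevertheless, there are inputs on which the APA and the H-APSM need order $\kappa M$ samples, while order $\sqrt\kappa M$ suffices with $q=1$ (Theorem 5).

Several ingredients come from earlier work. The view that a long filter acts separately on each frequency goes back to Butterweck [11], and the energy identity is of the type in [12]. The extremal problem of Section 3.1 is that of Helson, Szegő, and Sarason [13, 14]. Hardy spaces were applied to successive projections along stationary sequences in [15]. Calculating modulo matrices of small rank or norm is standard for Toeplitz sequences [16].

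## 2. PRELIMINARIES

### 2.1. Notation

The variable $\zeta$ denotes the unit delay, and $\int$ is the average over $|\zeta|=1$. A *symbol* is a continuous function $\varphi$ on this circle with real Fourier coefficients $\varphi_m$. We write $T(\varphi)=(\varphi_{i-j})$ for its Toeplitz matrix of appropriate size, so that $T(\varphi)^{\mathsf T}=T(\bar\varphi)$ and $T(\varphi)T(\varphi)^{\mathsf T}\preceq T(|\varphi|^2)$. The strictly lower triangular part of $A$ is $\operatorname{low}(A)$. The Hardy spaces are $\mathcal H^p$, and the classical facts we use about them are in [17].

### 2.2. Data Model

The measurements are

$$d(i)=\boldsymbol u_i^{\mathsf T}\boldsymbol h^\circ+v(i),\qquad \boldsymbol u_i=[u(i)\ \dots\ u(i-M+1)]^{\mathsf T},\qquad i\ge0. \tag{1}$$

The input, the noise and $\boldsymbol h^\circ$ are mutually independent and satisfy the following.

- The input is $u(i)=\sum_{k\ge0}b_kx(i-k)$, $i\in\mathbb Z$, with $\sum|b_k|<\infty$. The $x(i)$ are iid with zero mean, unit variance and all moments finite. With $B=\sum b_k\zeta^k$, the spectrum $S=|B|^2=\sum r(m)\zeta^m$ is positive and $r(0)=1$. We put $\kappa=\max S/\min S$.
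- The noise is iid with zero mean and variance $\sigma_v^2\ge0$.
- The system $\boldsymbol h^\circ$ is zero-mean Gaussian with covariance $T(P)/M$, where $P\ge0$ is a symbol with $\int P=1$.

Let $\mathcal A$ and $\mathcal B$ be the closed linear spans of $\{u(j)\}_{j\le q-1}$ and $\{u(j)\}_{j\ge1}$. Define $\gamma_q$ as the supremum of the correlations between an element of $\mathcal A$ and an element of $\mathcal B$, both orthogonal to $u(1),\dots,u(q-1)$. Put

$$s_q:=1-\gamma_q^2 .$$

### 2.3. The Algorithms

A *window-$q$ algorithm* has $\boldsymbol h_i=\boldsymbol 0$ for $i<q-1$ and afterwards

$$\boldsymbol h_i=\boldsymbol h_{i-1}+\frac1M\sum_{k=0}^{q-1}z_k(i)\,\boldsymbol u_{i-k}, \tag{2}$$

where $\boldsymbol z(i)\in\mathbb R^q$ is any function, possibly randomized, of the data up to time $i$. The H-APSM has this form for all weights, hyperslabs and step-sizes.

Let $\boldsymbol e(i)$ have entries $e_k(i)=d(i-k)-\boldsymbol u_{i-k}^{\mathsf T}\boldsymbol h_{i-1}$. The algorithm is *linear time-invariant* (LTI) if

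$$\boldsymbol z(i)=\sum_{m=0}^{m_0}K_m(i)\boldsymbol e(i-m)+\sum_{m=1}^{m_0}J_m(i)\boldsymbol z(i-m), \tag{3}$$

where $m_0$ is fixed and both signals are zero before time $q-1$. To allow normalization, the gains may depend on the input. We require them to converge in probability to constants $K_m,J_m$ as $M\to\infty$, uniformly over $i\le tM$ for each $t$.

Put $K=\sum K_m\zeta^m$, $J=\sum J_m\zeta^m$, $\boldsymbol w=[1\ \zeta\ \dots\ \zeta^{q-1}]^{\mathsf T}$, and

$$(R_q)_{kl}=r(l-k),\qquad \mathcal R_{kl}=\sum_{m\ge1}r(m-k+l)\zeta^m,\qquad 0\le k,l<q.$$

On the circle,

$$R_q+\mathcal R+\mathcal R^*=S\boldsymbol w\boldsymbol w^*. \tag{4}$$

The matrix $\mathcal R$ describes how recent updates feed back into $\boldsymbol e$. We call the algorithm *stable* if this loop is stable, that is, if $\det(I-J+K\mathcal R)\ne0$ for $|\zeta|\le1$. We then define

$$H=\boldsymbol w^*(I-J+K\mathcal R)^{-1}K\boldsymbol w,\qquad \lambda=SH,\qquad a=1-|1-\lambda|^2,\qquad a_*=\min a. \tag{5}$$

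Note that $\zeta^{q-1}H$ extends analytically to the disc.

The H-APSM with hyperplanes and fixed weights has $J=0$ and $K=\mu\operatorname{diag}(\omega_k)$. The APA has $J=0$ and $K=\mu R_q^{-1}$. Both are stable for $0<\mu<2$. Indeed, $K^{-1}\succ R_q/2$ in both cases, while (4) and the Poisson formula give $\mathcal R+\mathcal R^*\succeq-R_q$ in the disc.

### 2.4. Performance Measures

Let $\widetilde{\boldsymbol h}_i=\boldsymbol h^\circ-\boldsymbol h_i$, and recall that $\mathbb E\|\boldsymbol h^\circ\|^2=1$. The worst-case learning curve is

$$D(t):=\sup_P\ \limsup_{M\to\infty}\ \mathbb E\|\widetilde{\boldsymbol h}_{\lfloor tM\rfloor}\|^2 .$$

For $\sigma_v=0$, the *convergence time*, in units of $M$ samples, and the *initial rate* are

$$t(\epsilon):=\inf\{t:D(t)\le\epsilon\},\qquad \nu:=\inf_P\ \limsup_{n\to\infty}\ \limsup_{M\to\infty}\ \frac Mn\bigl(1-\mathbb E\|\widetilde{\boldsymbol h}_{n-1}\|^2\bigr).$$

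## 3. PERFORMANCE ANALYSIS

Each result below is stated after the argument that proves it.

### 3.1. The Best Effective Step-Size

The function $\lambda$ will act as a step-size that depends on frequency. We first find how close to one it can be, following [13, 14].

Since $S$ is bounded above and below, $\{u(j)\}$ is a Riesz basis of its closed span. Its dual basis $\{u'(j)\}$ is stationary with spectrum $1/S$. The number $\gamma_q$ is the cosine of the Friedrichs angle between $\mathcal A$ and $\mathcal B$, and two closed subspaces have the same Friedrichs angle as their orthogonal complements [18]. Here the complements are spanned by $\{u'(j)\}_{j\ge q}$ and $\{u'(j)\}_{j\le0}$.

Thus $\gamma_q$ is the supremum of $|\int\zeta^q\varphi\psi/S|$ over $\varphi,\psi\in\mathcal H^2$ with $\int|\varphi|^2/S=\int|\psi|^2/S=1$. The Riesz factorization turns this into

$$\gamma_q=\sup\Bigl\{\Bigl|\int F/S\Bigr|:\ F\in\zeta^q\mathcal H^1,\ \int|F|/S\le1\Bigr\}. \tag{6}$$

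By the Hahn–Banach theorem, the uniform distance from $1$ to the span of $\{S\zeta^m\}_{m\ge1-q}$ is the largest modulus of the total mass of an annihilating measure of norm at most one. By the F. and M. Riesz theorem, the annihilating measures are those with densities $F/S$, $F\in\zeta^q\mathcal H^1$. The distance therefore equals (6). Since $S$ is even, symmetrization allows real coefficients on both sides.

**Lemma 1** *(Best step-size) The infimum of $\|1-SH\|_\infty$ over real finite sums $H=\sum_{m\ge1-q}H_m\zeta^m$ is $\gamma_q$. Consequently, every stable LTI window-$q$ algorithm has $a_*\le s_q$.*

The constant $H=2/(\min S+\max S)$ shows that $s_q\ge4\kappa/(1+\kappa)^2>0$.

### 3.2. Energy Conservation for Long Filters

Fix $t$ and put $n=\lfloor tM\rfloor+1$. Consider sequences of random matrices whose dimensions are $O(M)$. Call a sequence *tight* if, for every $\epsilon>0$, its $\lceil\epsilon M\rceil$-th largest singular value is bounded in probability. Call it *null* if these singular values tend to zero in probability. Write $A\simeq A'$ if $A-A'$ is null, and put $\|A\|_\tau^2=\mathbb E\|A\|_F^2/M$. We use four elementary facts.

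- **(F1)** By the singular-value inequalities for sums and products, tight sequences form an algebra in which null sequences form an ideal. A sequence bounded in $\|\cdot\|_\tau$ is tight. A sequence is null if it has bounded rank, if its norm tends to zero in probability, or if null sequences approximate it arbitrarily well in $\limsup\|\cdot\|_\tau$. In particular, $T(\varphi)T(\psi)\simeq T(\varphi\psi)$.
- **(F2)** If $\det A=1$ and $\|A\|_F^2/M$ is bounded in probability, then $A^{-1}$ is tight. Indeed, the singular values satisfy $\sum\log^+(1/\sigma_j)=\sum\log^+\sigma_j\le\|A\|_F^2$.
- **(F3)** If $A\simeq A'$ and $\|A'\|_\tau=O(1)$, then $\tau(A):=\mathbb E\operatorname{Tr}(A')/M$ does not depend on the choice of $A'$, up to $o(1)$. This holds because the largest $\epsilon M$ singular values of a matrix sum to at most $\sqrt{\epsilon M}$ times its Frobenius norm.
- **(F4)** If $A^{\mathsf T}A+A_1^{\mathsf T}A_1\simeq I$, then clipping singular values shows that $A$ is equivalent to a contraction. If $A\simeq A'$ and $\|A'\|$ is bounded by a constant, then $\|A\|_\tau\ge\|A'\|_\tau-o(1)$.

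Relations involving $\tau$ are understood up to $o(1)$.

**Whitening.** Let $U$ and $X$ be the $n\times M$ matrices with entries $u(j-m)/\sqrt M$ and $x(j-m)/\sqrt M$. Put

$$G=UU^{\mathsf T},\qquad W=\operatorname{low}(G-T(S)),\qquad L=\operatorname{low}(XX^{\mathsf T}).$$

Each entry of $XX^{\mathsf T}-I$ is an average of $M$ martingale differences. By Burkholder's inequality, all its $L^p$ norms are $O(M^{-1/2})$. Minkowski's inequality gives the same for $G-T(S)$. Hence the largest entries of these two matrices tend to zero in probability, the matrices $U,X,W,L$ are bounded in $\|\cdot\|_\tau$, and

$$XX^{\mathsf T}\simeq I+L+L^{\mathsf T}. \tag{7}$$

Let $Z=T(\zeta)$. The matrix $ZX-XZ$ has rank at most two. Outside one row and one column, the entries of $ZLZ^{\mathsf T}-L$ are $O(1/M)$ in $L^2$. By polynomial approximation, every $T(\varphi)$ therefore commutes with $X$ and $L$ modulo null sequences. We write $\varphi$ for $T(\varphi)$ in such relations.

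For fixed $k,l$, shift the rows and columns of $XX^{\mathsf T}-I$ by $k$ and $l$ and take the lower part. The result differs from $Z^kL(Z^{\mathsf T})^l$ in boundedly many rows, columns and diagonals, so the difference is null. Summing against $b_kb_l$, and bounding the tails in $\|\cdot\|_\tau$, gives the second of the relations

$$U\simeq BX,\qquad W\simeq SL. \tag{8}$$

The first follows in the same way by summing row shifts of $X$ against $b_k$.

**Solving the recursion.** Let $c(j)=\sum_lz_l(j+l)$ be the total coefficient given to $\boldsymbol u_j$ up to time $n-1$. Then $\sqrt M\boldsymbol h_{n-1}=U^{\mathsf T}\boldsymbol c$. For an LTI algorithm, $\boldsymbol c=\mathcal C\boldsymbol d$ with $\mathcal C$ depending only on the input. Thus

$$\mathbb E\|\widetilde{\boldsymbol h}_{n-1}\|^2=\frac1M\mathbb E\operatorname{Tr}\bigl(\Phi T(P)\Phi^{\mathsf T}\bigr)+\sigma_v^2\|\Psi\|_\tau^2,\qquad \Psi=U^{\mathsf T}\mathcal C,\quad\Phi=I-\Psi U. \tag{9}$$

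The errors obey

$$e_k(i)=d(i-k)-\sum_{j<i}\sum_lG_{i-k,j-l}\,z_l(j).$$

Substituting this into (3) gives a triangular system for $\boldsymbol z$ with unit diagonal. By (F2), the map $\boldsymbol d\mapsto\boldsymbol z$ is tight.

Now split $G$ into $T(S)$ and the remainder. As maps of $\boldsymbol d$, we get $\boldsymbol e\simeq\boldsymbol w(\boldsymbol d-W\boldsymbol c)-\mathcal R\boldsymbol z$ and $\boldsymbol c\simeq\boldsymbol w^*\boldsymbol z$. For a stable algorithm, (3) and (5) then give $\mathcal C\simeq H(I-W\mathcal C)$. By (8), this reads

$$(I+\lambda L)\mathcal C\simeq H.$$

For any symbol $\lambda$, polynomial approximation shows that $T(\lambda)L\simeq\operatorname{low}(T(\lambda)L)$. By (F2), $I+\lambda L$ has a tight two-sided inverse $Q$ modulo null sequences. This inverse commutes with $L$ and with all symbols. Put $Y=QX$. Then

$$\Phi\simeq I-\lambda X^{\mathsf T}Y,\qquad \Psi\simeq(\lambda/B)X^{\mathsf T}Q. \tag{10}$$

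Finally, (7) yields

$$\bar\lambda(I+\lambda L)+\lambda(I+\lambda L)^{\mathsf T}-|\lambda|^2XX^{\mathsf T}\simeq aI. \tag{11}$$

Expanding $\Phi^{\mathsf T}\Phi$ and $\Phi\Phi^{\mathsf T}$ with (10) and (11) gives the following.

**Lemma 2** *(Energy conservation) Every stable LTI algorithm satisfies (10) and*

$$\Phi^{\mathsf T}\Phi+aY^{\mathsf T}Y\simeq I,\qquad aS\,\Psi\Psi^{\mathsf T}\simeq|\lambda|^2(I-\Phi\Phi^{\mathsf T}). \tag{12}$$

*The relations (12) also hold for the matrices defined by (10) from any symbol $\lambda$.*

### 3.3. Convergence of a Given Algorithm

**Lower bound.** Suppose first that $f=1-\lambda$ has $\|f\|_\infty<1$. By (12) and (F4), $\Phi$ and $Y$ have bounded representatives. Put $\Xi=LQ$, so that $Q\simeq I-\lambda\Xi$. Then (7) gives

$$YY^{\mathsf T}\simeq I+f\Xi+\bar f\,\Xi^{\mathsf T}-a\,\Xi\Xi^{\mathsf T}. \tag{13}$$

The case $\lambda=1$ shows that $\Theta=L(I+L)^{-1}$ is equivalent to a contraction. Since $\Xi(I-f\Theta)\simeq\Theta$, the matrix $\Xi$ is represented by a norm-convergent series whose terms are equivalent to $f^k\Theta^{k+1}$, $k\ge0$.

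We claim that $\tau(\varphi\Theta^k)=0$ for $k\ge1$ and every symbol $\varphi$. With probability tending to one, the symmetric part of $I+L$ is at least $I/3$, and then $\|\Theta\|\le4$. We may therefore compute $\tau$ from $\Theta$ itself on this event, and it suffices to take $\varphi=\zeta^m$. An entry on a fixed diagonal of $\Theta^k$ is a fixed polynomial, without constant term, in boundedly many entries of $L$. These tend to zero uniformly, which proves the claim.

The two middle terms of (13) thus contribute nothing to traces, and the last is nonpositive. Hence

$$\tau(P\Phi^{\mathsf T}\Phi)=1-\tau(aPYY^{\mathsf T})\ge1-t\int aP. \tag{14}$$

For a general stable algorithm, let $P$ have support in $\{a>0\}$. Choose a symbol $0\le\chi\le1$ that has support in this set and equals one on the support of $P$. Then $\lambda'=1-\chi f$ satisfies $\|1-\lambda'\|_\infty<1$. Since $(\lambda-\lambda')\sqrt P=0$, the resolvent identity gives $\Phi\sqrt P\simeq\Phi'\sqrt P$, where $\Phi'$ is defined from $\lambda'$. By (9), (F4) and (14),

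$$D(t)\ge1-t\int aP.$$

If $a$ is positive somewhere, continuity lets us bring $\int aP$ arbitrarily close to $\max(a_*,0)$. If $a\le0$ everywhere, (12) gives $\Phi^{\mathsf T}\Phi\simeq I+Y^{\mathsf T}T(|a|)Y$, and the choice $P=1$ gives $D(t)\ge1$.

**Moment estimates.** For the upper bound, split the rows of $X$ into blocks $X_k$ of $\ell M$ rows, with $\ell$ a positive integer, and a remainder. Put $L_k=\operatorname{low}(X_kX_k^{\mathsf T})$ and $E_k=I-X_k^{\mathsf T}X_k/\ell$. For every symbol $\varphi$, we claim that, up to $o(1)$,

$$\|E_k\varphi\|_\tau^2\le\frac1\ell\int|\varphi|^2,\qquad \|X_k^{\mathsf T}\varphi\|_\tau^2\le\ell\int|\varphi|^2,\qquad \|X_k^{\mathsf T}L_k\varphi\|_\tau^2\le120\,\ell^4\int|\varphi|^2. \tag{15}$$

The $(i,j)$ entry of $L_k^{\mathsf T}X_kX_k^{\mathsf T}L_k$ is $M^{-3}$ times a sum of products $x(t_1)\cdots x(t_6)$. Each tuple occurs at most once, its indices lie in an interval of length $(1+\ell)M$, and

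$$t_1-t_2+t_3-t_4+t_5-t_6=i-j.$$

A product has zero mean unless every index is repeated. There are $O(M^2)$ tuples with at most two distinct indices. There are at most $15(1+\ell)^3M^3$ tuples made of three distinct pairs, and each has mean one. If $i\ne j$, the displayed equation is a nontrivial constraint on the three values, which leaves only $O(M^2)$ of them.

The mean diagonal entries are therefore at most $15(1+\ell)^3+o(1)$, and the other mean entries are $O(1/M)$. Taking the trace against $T(|\varphi|^2)$ proves the last bound in (15) for polynomials, and then for all symbols by approximation. The same count shows that the off-diagonal means of $X_kX_k^{\mathsf T}$ and $E_k^2$ are $O(1/M)$. Their diagonal means are $1$ and $1/\ell+o(1)$, the latter because each off-diagonal entry of $E_k$ has variance $1/(\ell M)$. This proves (15).

**Upper bound.** Assume $a_*>0$. Let $Y_k$ be the row blocks of $Y$, and put $\Phi_k=I-\lambda\sum_{l<k}X_l^{\mathsf T}Y_l$. Symbols are block diagonal modulo null sequences. The equation $(I+\lambda L)Y\simeq X$ and the identity (11) for one block therefore give

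$$(I+\lambda L_k)Y_k\simeq X_k\Phi_k,\qquad \Phi_{k+1}^{\mathsf T}\Phi_{k+1}\simeq\Phi_k^{\mathsf T}\Phi_k-aY_k^{\mathsf T}Y_k. \tag{16}$$

Each $\Phi_k$ is thus equivalent to a contraction. The numbers $m_k=\tau(P\Phi_k^{\mathsf T}\Phi_k)$ are nonincreasing, and the numbers $y_k=\tau(PY_k^{\mathsf T}Y_k)$ have sum at most $1/a_*$. The first relation in (16) implies

$$\Phi_k\simeq E_k\Phi_k+\ell^{-1}X_k^{\mathsf T}(I+\lambda L_k)Y_k .$$

Multiplying by $P\Phi_k^{\mathsf T}$ and distributing the two factors $\sqrt P$, we obtain

$$m_k=\tau\bigl(\Phi_k^{\mathsf T}(E_k\sqrt P)(\Phi_k\sqrt P)\bigr)+\ell^{-1}\tau\bigl(\Phi_k^{\mathsf T}(X_k^{\mathsf T}\sqrt P+X_k^{\mathsf T}L_k\lambda\sqrt P)(Y_k\sqrt P)\bigr).$$

Use bounded representatives of $\Phi_k$ and $Y_k$. The Cauchy–Schwarz inequality, (15) and $|\lambda|\le2$ give

$$m_k\le\ell^{-1/2}+23\,\ell\sqrt{y_k}.$$

If $a_*t\ge2$, take $\ell=\lceil(a_*t)^{1/4}\rceil$. There are at least $t/(2\ell)$ full blocks, so one of them has $y_k\le2\ell/(a_*t)$. It follows that

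$$\tau(P\Phi^{\mathsf T}\Phi)\le C(a_*t)^{-1/8}$$

with an absolute constant $C$. For $a_*t<2$ this is trivial. Also, (12) gives $\tau(\Psi\Psi^{\mathsf T})\le\int|\lambda|^2/(aS)$. If $\Phi$ and $\Psi$ are themselves bounded, these traces are the ones in (9).

**Lemma 3** *(Learning-curve bounds) Every stable LTI algorithm satisfies $D(t)\ge1-t\max(a_*,0)$. If $a_*>0$, and $\|\Phi\|$ and $\|\Psi\|$ are bounded uniformly in $M$ and the input, then*

$$D(t)\le C(a_*t)^{-1/8}+\sigma_v^2\int\frac{|\lambda|^2}{aS},$$

*where $C$ is an absolute constant.*

### 3.4. The Speed Limit

We now realize the functions of Lemma 1 by algorithms that meet the boundedness condition. Let $\hat H=\sum_{m=1-q}^{p}\hat H_m\zeta^m$ have real coefficients and satisfy $\|1-S\hat H\|_\infty<1$. Let $\hat r$ be $r$ truncated to $|m|\le p$, and let $\hat S$ be its symbol. Keeping $\hat H$ fixed, increase $p\ge q$ until

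$$\|\hat H\|_\infty\sum_{m>p}|r(m)|\le\tfrac14,\qquad \alpha:=\min\bigl(2\operatorname{Re}\hat H-\hat S|\hat H|^2\bigr)>0.$$

With $y(i)=0$ for $i<q-1$, run

$$\begin{aligned}
y(i)&=e_0(i)+\sum_{m=q}^{p}r(m)c(i-m),\\
c(i-q+1)&=\sum_{m=1-q}^{p}\hat H_m\,y(i-q+1-m),\\
\boldsymbol h_i&=\boldsymbol h_{i-1}+M^{-1}c(i-q+1)\,\boldsymbol u_{i-q+1}.
\end{aligned} \tag{17}$$

As a safeguard, stop adapting as soon as $|G_{ij}-r(i-j)|>\eta$ for some $0\le i-j\le\ell+q$. The constants $\ell$ and $\eta$ are chosen below. The probability of stopping before time $tM$ tends to zero. Hence (17) is a stable LTI algorithm, with

$$H=\frac{\hat H}{1+\hat H\sum_{m>p}r(m)\zeta^m}.$$

This is arbitrarily close to $\hat H$ for large $p$.

To prove boundedness, consider any time interval from zero that ends before the stop. Put

$$\boldsymbol\xi_k=\sqrt M\boldsymbol h_k,\qquad \boldsymbol\xi^\circ=\sqrt M\boldsymbol h^\circ,\qquad V_k=\sum_{i\le k}y(i)^2,\qquad \mathcal E=\|\boldsymbol\xi^\circ\|^2+\|\boldsymbol v\|^2 .$$

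The algorithm ignores the first $q-1$ values of $d$. We set them to zero by altering $v$, whose energy remains $O(\mathcal E)$. The constants $C_1,C_2$ below are independent of $M$, the data and $\ell$, provided $\ell\eta$ is small enough. From (17),

$$y(i)=d(i)-\sum_{j\le i-q}\bigl(G_{ij}-\hat r(i-j)\bigr)c(j). \tag{18}$$

Multiply by $2c(i)$ and sum over $i\le k-q+1$. With all sums over this range,

$$\|\boldsymbol\xi_k\|^2+\Bigl[2\sum c(i)y(i)-\sum\hat r(i-j)c(i)c(j)\Bigr]\le2\sum c(i)d(i)+2q\eta\sum c(i)^2 .$$

Set $y$ to zero after time $k$, continue $c=\hat Hy$, and extend the sums in the bracket to all indices. By Parseval's identity, the result is at least $\alpha V_k$. The terms added involve only the last $3p$ values of $y$.

Moreover, $\sum c(i)^2\le\|\hat H\|_\infty^2V_k$ and $\sum c(i)d(i)=\boldsymbol\xi_k^{\mathsf T}\boldsymbol\xi^\circ+\sum c(i)v(i)$. Young's inequality now gives, for some $C_1>1$,

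$$\|\boldsymbol\xi_k\|^2+V_k\le C_1(\mathcal E+V_k-V_{k-3p}). \tag{19}$$

For $k<i\le k+\ell$, rewrite (18) as

$$y(i)=v(i)+\frac{\boldsymbol u_i^{\mathsf T}(\boldsymbol\xi^\circ-\boldsymbol\xi_k)}{\sqrt M}+\sum_{j\le k-q+1}\hat r(i-j)c(j)-\sum_{j=k-q+2}^{i-q}\bigl(G_{ij}-\hat r(i-j)\bigr)c(j).$$

The normalized Gram matrix of these regressors has norm at most $\max S+\ell\eta$. The matrix in the last sum has norm at most $\ell\eta+\sum_{m>p}|r(m)|\le1/(2\|\hat H\|_\infty)$, so that sum has Euclidean norm at most $\frac12V_{k+\ell}^{1/2}$. Using (19) to bound $\boldsymbol\xi_k$, we obtain

$$V_{k+\ell}\le C_2(\mathcal E+V_k). \tag{20}$$

The same holds for shorter windows.

On the other hand, (19) implies $V_{k-3p}\le(1-1/C_1)V_k+\mathcal E$. Choose $\ell=3pm$ with $C_2(1-1/C_1)^m\le\frac12$, and then choose $\eta$. Iterating $m$ times and applying (20) gives

$$V_k\le\tfrac12(\mathcal E+V_k)+C_1\mathcal E .$$

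Thus $V_k=O(\mathcal E)$ except possibly in the last $\ell$ steps, and these are covered by (20). By (19), $\|\boldsymbol\xi_k\|^2=O(\mathcal E)$. Hence $\Phi$ and $\Psi$ are uniformly bounded.

It remains to choose $\hat H$. By Lemma 1, there is a polynomial $H_1$ for which $\lambda_1=SH_1$ satisfies $1-|1-\lambda_1|^2\ge\frac34s_q$. For $0<\mu<1$,

$$1-|1-\mu\lambda_1|^2\ge\tfrac34\mu s_q+\mu(1-\mu)|\lambda_1|^2 .$$

With $\hat H=\mu H_1$ and $p$ large, we therefore have $a_*\ge\mu s_q/2$ and $|\lambda|^2/a\le\mu/(1-\mu)$. Lemmas 1 and 3 give the main result.

**Theorem 1** *(Speed limit) Consider the data model of Section 2.2. Every stable LTI window-$q$ algorithm satisfies*

$$D(t)\ge1-s_qt\qquad(t>0).$$

*For every $0<\mu<1$, there is such an algorithm, of the form (17) and designed from $S$, with*

$$D(t)\le C(\mu s_qt)^{-1/8}+\frac{\mu\sigma_v^2}{1-\mu}\int\frac1S\qquad(t>0).$$

*In particular, for $\sigma_v=0$ and $0<\epsilon<1$, the optimal convergence time in this class satisfies*

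$$\frac{1-\epsilon}{s_q}\le\inf t(\epsilon)\le\frac{C'\epsilon^{-8}}{s_q}.$$

*The constants $C$ and $C'$ are absolute.*

**Remark 1** *Algorithm (17) uses only the newest error and the oldest regressor of the window, much as the adjoint LMS algorithm does [19]. It needs $2M+O(1)$ multiplications per sample, where the second term depends on the design. Within the LTI class, the whole benefit of a window, up to constants, is that the coefficient of a regressor can be chosen $q-1$ samples late.*

### 3.5. Nonlinear and Time-Varying Algorithms

Now consider any window-$q$ algorithm, with $\sigma_v=0$. Fix $n$ and a strictly positive $P$. Put $\boldsymbol g=\sqrt MU\boldsymbol h^\circ$. Then

$$M\bigl(\|\boldsymbol h^\circ\|^2-\|\widetilde{\boldsymbol h}_{n-1}\|^2\bigr)=2\boldsymbol c^{\mathsf T}\boldsymbol g-\boldsymbol c^{\mathsf T}G\boldsymbol c. \tag{21}$$

Condition on the entire input. The vector $\boldsymbol g$ is Gaussian with covariance $\Gamma=UT(P)U^{\mathsf T}$. The coefficient $c(j)$ depends only on $g(0),\dots,g(j+q-1)$ and on independent randomness.

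Replace each $c(j)$ by its linear regression on $\boldsymbol g$. Since $\boldsymbol g$ is Gaussian, this preserves the restriction on $c(j)$. It leaves the mean of the first term in (21) unchanged and does not increase the mean of $\boldsymbol c^{\mathsf T}G\boldsymbol c$. The conditional mean of (21) is therefore at most

$$\max_{\mathcal C}\ \bigl[2\operatorname{Tr}(\mathcal C\Gamma)-\operatorname{Tr}(\mathcal C^{\mathsf T}G\mathcal C\Gamma)\bigr],$$

where $\mathcal C_{jl}=0$ for $l\ge j+q$. This maximum is continuous at positive definite pairs $(G,\Gamma)$. It is also at most $n\|P\|_\infty$, since $\boldsymbol h_{n-1}$ lies in the span of $n$ regressors.

As $M\to\infty$, we have $(G,\Gamma)\to(T(S),T(SP))$ in probability. We may thus bound the maximum with $G=T(S)$ and with $g$ a stationary Gaussian process of spectrum $SP$.

By (6), choose a real polynomial $F\in\zeta^q\mathcal H^1$ with $\int|F|/S=1$ and with $\gamma=\int F/S$ arbitrarily close to $\gamma_q$. For $\epsilon>0$, set

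$$P=\frac{|F|/S+\epsilon}{1+\epsilon},\qquad \varphi=\frac{\gamma\bar F}{SP}.$$

Let $g'$ be $g$ filtered by $\varphi$. The cross-spectrum of $g'$ and $g$ is $\gamma\bar F$, which contains only powers $\zeta^m$ with $m\le-q$. Hence $g'(j)$ is uncorrelated with $g(l)$ for $l\le j+q-1$, and $\mathbb E[\boldsymbol c^{\mathsf T}\boldsymbol g']=0$.

Replace $\boldsymbol g$ by $\boldsymbol g-\boldsymbol g'$ in the linear term and complete the square. Since $T(S)^{-1}\preceq T(1/S)$,

$$\mathbb E\bigl[2\boldsymbol c^{\mathsf T}\boldsymbol g-\boldsymbol c^{\mathsf T}T(S)\boldsymbol c\bigr]\le\operatorname{Tr}\bigl(T(1/S)\,T(|1-\varphi|^2SP)\bigr)=n\int|1-\varphi|^2P+o(n).$$

The last integral is at most $1-2\gamma^2+(1+\epsilon)\gamma^2$. Letting $\epsilon\to0$ and $\gamma\to\gamma_q$ gives $\nu\le s_q$.

Conversely, take algorithm (17). For fixed $n$, the safeguard keeps $\mathcal C$ bounded. As $M\to\infty$, this matrix converges in probability to $T(H)$ with $q-1$ rows and $q-1$ columns set to zero. The mean of (21) therefore tends to

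$$n\int(2\operatorname{Re}H-S|H|^2)SP+o(n)=n\int aP+o(n).$$

So $\nu=a_*$, which Lemma 1 and Section 3.4 bring arbitrarily close to $s_q$.

**Theorem 2** *(Exact initial rate) Consider the data model of Section 2.2 with $\sigma_v=0$. The supremum of $\nu$ over all window-$q$ algorithms is $s_q$. The upper bound holds even for algorithms that know $P$ and the entire input in advance.*

## 4. CONSEQUENCES

We keep the data model of Section 2.2 and take $\sigma_v=0$.

### 4.1. Window Length and Eigenvalue Spread

By Section 3.1, $\gamma_q$ is the maximal correlation across a gap of $q$ for the process with spectrum $1/S$. Hence $s_q=1$ exactly when the input has an autoregressive spectrum of order below $q$.

For $u(i)\propto x(i)+\beta x(i-1)$ with $0<\beta<1$, the inverse process is first-order autoregressive, so

$$s_q=1-\beta^{2q}\asymp\min(1,q/\sqrt\kappa).$$

For this input, a window of order $\sqrt\kappa$ is necessary and sufficient for a stable LTI algorithm to converge in $O(M)$ samples.

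No such rule holds for all inputs. Let

$$F_N(\zeta)=\sum_{m=1}^{N}(1-m/N)\sin(m\pi/2)\,\zeta^m,\qquad F(\zeta)=F_N(\zeta^q).$$

The imaginary part of $F_N$ is a quarter of the difference of two Fejér kernels, so $\int|\operatorname{Im}F|\le\frac12$. Hardy's inequality, $\sum|f_m|/(m+1)\le\pi\|f\|_1$ for $f\in\mathcal H^1$, then shows that $I_N:=\int|\operatorname{Re}F|\to\infty$.

Put $\gamma=(\kappa-1)/(\kappa+1)$, and choose $1/S$ proportional to $1+\gamma\tanh(\operatorname{Re}F/\epsilon)$. This spectrum is smooth and even, so it arises from an input of Section 2.2, and its spread is at most $\kappa$. Since $\int F=0$, (6) gives

$$\liminf_{\epsilon\to0}\gamma_q\ge\gamma I_N/(I_N+1).$$

Letting $N\to\infty$ matches the bound stated after Lemma 1.

**Theorem 3** *(No window removes the spread) For every $q$ and every $\kappa>1$, the infimum of $s_q$ over inputs with spread at most $\kappa$ is $4\kappa/(1+\kappa)^2$. In particular, for some such input, every stable LTI window-$q$ algorithm has $t(\epsilon)\ge(1-\epsilon)\kappa/4$.*

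### 4.2. A Sense in Which the APA Is Optimal

Let $\sigma_{q-1}^2=1/(R_q^{-1})_{00}$ and $\sigma_\infty^2=\exp\int\log S$ be the linear prediction errors of the input of orders $q-1$ and infinity. For the APA with $\mu=1$, write $\lambda_0=S\boldsymbol w^*\boldsymbol z$, where $\boldsymbol z=(R_q+\mathcal R)^{-1}\boldsymbol w$.

For $k\ge1$, row $k$ of $\mathcal R$ is $\zeta$ times row $k-1$ of $R_q+\mathcal R$. Hence $R_q\boldsymbol z=\boldsymbol w-\mathcal R\boldsymbol z$ vanishes except for its first entry, which we call $o$. The function $o$ is analytic in the disc by stability, and so is $1/o=1+(\mathcal RR_q^{-1})_{00}$. Since $o(0)=1$, we have $\int\log|o|=0$. Identity (4) gives

$$a_0=S\boldsymbol z^*R_q\boldsymbol z=S|o|^2/\sigma_{q-1}^2,\qquad (1-\lambda_0)\boldsymbol w=-\mathcal R^*\boldsymbol z .$$

The last entry of the second equation shows that $(1-\lambda_0)/o$ contains only powers $\zeta^m$ with $m\le-q$. For any stable LTI window-$q$ algorithm, $H/o$ contains only powers with $m\ge1-q$. Thus $1-\lambda_0$ is orthogonal to both $\lambda$ and $\lambda_0$ under the weight $1/a_0$.

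It follows that $\int|1-\lambda|^2/a_0\ge\int|1-\lambda_0|^2/a_0$, that is, $\int a/a_0\le1$. Jensen's inequality completes the proof.

**Theorem 4** *(Geometric-mean rate) Every stable LTI window-$q$ algorithm with $a>0$ satisfies*

$$\exp\int\log a\le\sigma_\infty^2/\sigma_{q-1}^2 .$$

*The APA with $\mu=1$ attains equality.*

### 4.3. Projection Algorithms Can Be Quadratically Slower

Let $N=q^2$ and $\frac12\le\beta<1$. Take $B(\zeta)\propto b(\zeta^N)$, where $b(\zeta)=1-\beta\zeta+\beta^2\zeta^2$. The zeros of $b$ are the two primitive sixth roots of unity divided by $\beta$. With absolute constants,

$$\max S\asymp1,\qquad \kappa\asymp(1-\beta)^{-2},\qquad \int|b|^{-2}\asymp\sqrt\kappa .$$

**The speed limit.** By Lemma 1, replacing $\zeta$ by $\zeta^N$ cannot decrease $s_1$, so we may bound $s_1$ from below with $N=1$. Let $\varphi$ contain only nonnegative powers of $\zeta$, and $\psi$ only negative powers, with $\|b\varphi\|_2=\|b\psi\|_2=1$. Put $f=\varphi-\psi$.

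The nonnegative-power part of $b\psi$ involves only $f_{-1}$ and $f_{-2}$, each of which is at most $\|bf\|_2\|1/b\|_2$ in modulus. Therefore

$$1=\|b\varphi\|_2\le\|bf\|_2\bigl(1+C\|1/b\|_2\bigr).$$

The infimum of $\|bf\|_2^2$ is $2(1-\gamma_1)$, so $s_1\ge c/\sqrt\kappa$.

**Linear algorithms without memory.** Let $J=0$ and let $K$ be constant. Since $r(m)=0$ for $0<|m|<q$, we have $\mathcal R=\mathcal R_0+r_+\boldsymbol w\boldsymbol w^*$. Here $r_+=\sum_{m\ge1}r(m)\zeta^m$ and $\mathcal R_0=\operatorname{low}(\boldsymbol w\boldsymbol w^*)$. The rank-one update formula gives

$$H=\frac{\Pi_1}{\Pi_0+r_+\Pi_1},\qquad \Pi_0=\det(I+K\mathcal R_0),\qquad \Pi_1=\boldsymbol w^*\operatorname{adj}(I+K\mathcal R_0)K\boldsymbol w .$$

Consider the $2N$ points at which $\zeta^N$ is a primitive sixth root of unity. There $S\le C/\kappa$ and

$$\operatorname{Im}r_+=\pm\frac{\sqrt3\,\beta}{2(1+\beta+\beta^2)},$$

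with signs alternating around the circle.

The trigonometric polynomial $\operatorname{Im}(\Pi_0\bar\Pi_1)$ has degree below $N$, so it cannot change sign $2N$ times. At one of these points, its product with $\operatorname{Im}r_+$ is therefore nonnegative. At that point $|H|\le1/|\operatorname{Im}r_+|$, and hence $a\le2S|H|\le C/\kappa$. Lemma 3 gives $D(t)\ge1-Ct/\kappa$.

**Extrapolation and adaptive weights.** Suppose that a window-$q$ algorithm satisfies, for some $\delta>0$,

$$\|\widetilde{\boldsymbol h}_i\|^2\le\|\widetilde{\boldsymbol h}_{i-1}\|^2-\delta\|\boldsymbol h_i-\boldsymbol h_{i-1}\|^2. \tag{22}$$

This is the monotone approximation property of [2]. It holds with $\delta=1$ for the noise-free H-APSM, for any hyperslab width, any adaptive weights, and the whole extrapolated step-size range in [1, eq. (4)].

Let $\Lambda=\|\boldsymbol h^\circ\|^2-\|\widetilde{\boldsymbol h}_n\|^2$, and let $\mathcal P_i$ project onto the span of the window at time $i$. By (22) and the Cauchy–Schwarz inequality,

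$$\Lambda\le2\boldsymbol h_n^{\mathsf T}\boldsymbol h^\circ\le2\Bigl(\sum_{i\le n}\|\mathcal P_i\boldsymbol h^\circ\|^2\Bigr)^{1/2}(\Lambda/\delta)^{1/2}.$$

Since $R_q=I$, on an input event of probability tending to one the sum is at most $(2q/M)\sum_{j\le n}(\boldsymbol u_j^{\mathsf T}\boldsymbol h^\circ)^2$. Off this event we use $\Lambda\le\|\boldsymbol h^\circ\|^2$. Hence

$$D(t)\ge1-\frac{8qt}\delta\int SP,$$

and we concentrate $P$ where $S$ is smallest.

**Theorem 5** *(Quadratic gap) For every $q$, there are inputs with arbitrarily large spread $\kappa$ for which the following hold, with absolute constants $c,C>0$.*

1. *Some stable LTI window-one algorithm has $t(\frac12)\le C\sqrt\kappa$.*
2. *Every stable LTI window-$q$ algorithm with $J=0$ and constant $K$ has $t(\frac12)\ge c\kappa$. This includes the APA and the H-APSM with hyperplanes, for all fixed weights and all $0<\mu<2$.*
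3. *Every window-$q$ algorithm satisfying (22) has $t(\frac12)\ge c\delta\kappa/q$.*

## 5. CONCLUDING REMARKS

For long delay lines, the value of a window of $q$ data is measured by the partial correlation $\gamma_q$. This number determines the optimal convergence time of stable LTI algorithms up to constants, and the optimal initial rate of all algorithms exactly.

Three limitations remain. First, the bound $D(t)\ge1-s_qt$ is proved only for stable LTI algorithms. For the others we have Theorem 2 and part 3 of Theorem 5. Second, the upper bounds are averages over a stationary random system, and the exponent $1/8$ has not been optimized. Third, algorithm (17) requires the input spectrum, and we have not analyzed a version that estimates it online.
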